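# Value Discrepancies Certify Learned Memories: $|\mathcal S|-1$ Predictions Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially observable environment can learn a memory by minimizing the discrepancy between temporal-difference and Monte Carlo value estimates. Such discrepancies are known to detect partial observability, but an optimizer might still find a memory that removes the discrepancy while forgetting what matters. We determine how many predictions are needed to prevent this. In almost every POMDP with $n$ hidden states, $n-1$ constant-discount, open-loop predictions of the raw observations, fixed before training, certify every memory of every size. A memory with discrepancy $\Lambda$ discards $O(\Lambda\log(1/\Lambda))$ nats about the hidden state per step. This yields bounds on its distance from the Bayes filter, its failure to be Markov, and its regret on downstream tasks. The count is exact: on an open set of POMDPs, any $n-2$ such predictions are matched perfectly by a memory with constant regret. With features of observation windows, a finite certificate exists in every finite POMDP.

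## 1 Introduction

When observations do not reveal the state of the environment, an agent has to decide what to remember. Allen et al. (2024) proposed to train a memory until temporal-difference (TD) and Monte Carlo (MC) values agree, as they must for a Markov representation. Koepernik et al. (2025) extended this *λ-discrepancy* to the reward-free *general value discrepancy* (GVD). They proved that, if episodes have bounded length, agreement for all features and all observation-dependent discounts implies the Markov property.

That theorem does not cover the objective that is trained in practice. It uses every feature and discount of the *memory-augmented* observation, a family that grows with the memory, and it requires exact agreement. The deep agent of Koepernik et al. uses a fixed list of observation features with a constant discount, and only makes their discrepancy small.

Showing that a typical memory has nonzero discrepancy would not close this gap, because the optimizer searches for the exceptional ones. Koepernik et al. point out this danger in their Parity Check example. What is needed is a guarantee in which the predictions are fixed first and the memory is then chosen arbitrarily. We prove such a guarantee.

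**(1)** We show that the discrepancy bounds the information that a memory discards, uniformly over all memories and behavior policies (Theorem 4). The hypothesis is a linear rank condition. No mixing, filter stability or bound on episode length is assumed.

**(2)** We find the exact threshold. In almost every $n$-state POMDP, $n-1$ predictions satisfy the condition (Theorem 5). On an open set of POMDPs, every shorter list can be fooled (Theorem 6). In particular, the TD(0)–MC λ-discrepancy can be fooled on an open set of three-state POMDPs.

**(3)** We bound the regret of planning with the memory, for all rewards at once and against all history-dependent policies (Theorem 7). We also show that greedy memory growth driven by the discrepancy cannot stall (Theorem 8).

**(4)** We give certificates for closed-loop predictions, and for every finite POMDP without exception (Theorem 9).

## 2 Background

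A POMDP has finite state, action and observation spaces $\mathcal S,\mathcal A,\Omega$, transitions $T(s'\mid s,a)$, observation probabilities $\Phi(\omega\mid s)$, an initial distribution $p_0$, and a discount $\beta\in(0,1)$. Put $n=|\mathcal S|\ge2$ and $H=1/(1-\beta)$. "Almost every" and "open" refer to the polytope of pairs $(T,\Phi)$. Logarithms are natural, $\mathbb H$ is entropy, and $I$ is mutual information.

A *memory* is a kernel $\mu$ into a finite or countable set $\mathcal M$. It generates
$$m_t\sim\mu(\cdot\mid x_t,\omega_t),\qquad z_t=(m_t,\omega_t),\qquad x_{t+1}=(z_t,a_t),$$
starting from a dummy symbol $x_0=\bot$. As in a recurrent network, the update may use the new observation. Write $h_t=(z_0,a_0,\dots,z_t)$.

> **Definition 1.** A memory *resolves partial observability* if, on all feasible histories, the law of $z_{t+1}$ given $(h_t,a_t)$ is a function of $(z_t,a_t)$ alone.

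A *task* is a reward $R(\omega_t,a_t,\omega_{t+1})\in[0,1]$, with normalized value $J_R=(1-\beta)\,\mathbb E\sum_t\beta^tR(\omega_t,a_t,\omega_{t+1})$. The *regret* $\mathrm{Reg}(\mu)$ is the supremum, over tasks, of the gap between the best history-dependent policy and the best policy that sees only $z_t$.

**The effective MDP.** Data come from a *behavior policy* $\pi(a\mid z)>0$. Let $\tau$ be an independent time with $\mathbb P(\tau=t)=(1-\beta)\beta^t$, and put
$$(X,S,O,Z)=(x_\tau,s_\tau,\omega_\tau,z_\tau).$$
Let $d$ be the law of $Z$, with support $\mathcal Z$, and let $b_z=\mathbb P(S=\cdot\mid Z=z)$. Then
$$\mathbb P\big(X=x,\ S=s,\ Z=(m,\omega)\big)=\nu(x)\,p_x(s)\,\Phi(\omega\mid s)\,\mu(m\mid x,\omega).\tag{1}$$
Here $\nu(\bot)=1-\beta$ and $p_\bot=p_0$, while $\nu(z,a)=\beta d(z)\pi(a\mid z)$ and $p_{(z,a)}=\sum_sb_z(s)T(\cdot\mid s,a)$.

The *effective MDP* (Allen et al., 2024) has transitions $K(z'\mid x)=\mathbb P(Z=z'\mid X=x)$ and initial law $K(\cdot\mid\bot)$. It is the process obtained by redrawing the hidden state from $b_{z_t}$ at every step.

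**Discrepancies.** A *prediction* is a feature $f\colon\Omega\to[-1,1]$ together with a discount $\gamma\in(0,\beta]$. As with general value functions (Sutton et al., 2011), predictions refer to a *target policy*, here a memoryless one $\rho(a\mid\omega)>0$. We call $\rho$ *open-loop* if it ignores $\omega$. The basic case is reward-free pretraining, with $\pi=\rho$ uniform.

Let $v(s,\omega)$ be the expectation of $\sum_t\gamma^tf(\omega_t)$ under $\rho$, started from $s_0=s$ and $\omega_0=\omega$. For $z=(m,\omega)$, let $Q_{\rm MC}(z,a)$ be the same expectation with $s_0\sim b_z$ and first action $a$. The TD value is the unique bounded solution of
$$Q_{\rm TD}=f+\gamma\,\mathsf KQ_{\rm TD},\qquad(\mathsf KQ)(x)=\sum_{z'=(m',\omega')}\sum_{a'}K(z'\mid x)\,\rho(a'\mid\omega')\,Q(z',a').\tag2$$
For predictions $(f_j,\gamma_j)$, $j=1,\dots,k$, put $\Delta_j=Q^j_{\rm MC}-Q^j_{\rm TD}$ and
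$$\Lambda=\sum_{j=1}^k\ \sum_{z=(m,\omega)}\sum_a d(z)\,\frac{\pi(a\mid z)+\rho(a\mid\omega)}2\,|\Delta_j(z,a)|.\tag3$$
For $\pi=\rho$ this is the on-policy GVD for action values in the $L^1$ norm. The $L^2$ version is at least as large, so our certificates apply to it too. For $\pi\ne\rho$, the MC values can be obtained from importance weights or from occasional rollouts of $\rho$.

## 3 Value Discrepancies and Information Loss

**What a memory forgets.** The beliefs just before and just after a memory update are
$$U=\mathbb P(S=\cdot\mid X,O),\qquad B=b_Z.$$
By (1), $U$ also equals $\mathbb P(S=\cdot\mid X,Z)$, so $\mathbb E[U\mid Z]=B$. Define the *information loss*
$$\mathcal I=I(S;X\mid Z)=\mathbb E\,\mathrm{KL}(U\,\|\,B).$$
Although it concerns a single update, $\mathcal I$ controls two quantities that involve the whole history:
$$D=I(S;h_\tau\mid Z),\qquad N=I(z_{\tau+1};h_\tau\mid z_\tau,a_\tau).$$
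The first is the mean KL divergence between the exact Bayes filter and $b_Z$. The second vanishes exactly when the memory resolves partial observability.

**Lemma 1** (Loss)**.** $(1-\beta)D+\beta N\le\mathcal I\le D$.

*Proof.* The chain rule gives $D=\mathcal I+I(S;h_\tau\mid X,Z)$. The event $\tau=0$ contributes nothing to the last term. Given $\tau\ge1$, the time $\tau-1$ is again geometric. Hence
$$I(S;h_\tau\mid X,Z)=\beta\,I(s_{\tau+1};h_\tau\mid z_\tau,a_\tau,z_{\tau+1})=\beta\big[I(s_{\tau+1},z_{\tau+1};h_\tau\mid z_\tau,a_\tau)-N\big].$$
By data processing, the first term in the bracket is at most $I(s_\tau;h_\tau\mid z_\tau,a_\tau)=D\le\log n$. So $D\le\mathcal I+\beta(D-N)$. □

**What a discrepancy sees.** Define
$$\delta_j(x)=\mathbb E\big[\langle U-B,\ v_j(\cdot,O)\rangle\mid X=x\big].$$

**Lemma 2** (Residual)**.** *On $\mathcal Z\times\mathcal A$ we have $\Delta_j-\gamma_j\mathsf K\Delta_j=\gamma_j\delta_j$. Moreover, $\mathbb E\,\delta_j(X)=0$ and $\sum_j\gamma_j\,\mathbb E|\delta_j(X)|\le4\Lambda$.*

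*Proof.* Drop the index $j$. For $x\neq\bot$, the definitions give
$$Q_{\rm MC}(x)=f+\gamma\,\mathbb E[\langle U,v(\cdot,O)\rangle\mid X=x],\qquad(\mathsf KQ_{\rm MC})(x)=\mathbb E[\langle B,v(\cdot,O)\rangle\mid X=x].$$
So $Q_{\rm MC}=f+\gamma\mathsf KQ_{\rm MC}+\gamma\delta$, and subtracting (2) proves the identity. Since $\sum_x\nu(x)K(z'\mid x)=d(z')$, it follows that
$$\gamma\sum_{x\ne\bot}\nu(x)|\delta(x)|\le\sum_{z,a}d(z)\big(\pi(a\mid z)+\rho(a\mid\omega)\big)|\Delta(z,a)|.$$
Finally, $\mathbb E[U-B\mid Z]=0$ and $O$ is a function of $Z$, so $\mathbb E\,\delta(X)=0$. The term $x=\bot$ therefore at most doubles the left side. Sum over $j$. □

Until Section 5, let $\rho$ be open-loop, with state transition matrix $T_\rho$. Then
$$v_j(s,\omega)=f_j(\omega)+w_j(s),\qquad w_j=\sum_{t\ge1}\gamma_j^t\,T_\rho^t\,\Phi f_j,\qquad\|w_j\|_\infty\le H.$$
The entries of $U-B$ sum to zero, so
$$\delta_j(x)=\langle p_x-q_x,\ w_j\rangle,\qquad\text{where } q_x=\mathbb E[B\mid X=x].\tag4$$

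**Errors cannot all cancel.** Equation (4) shows the difficulty. The discrepancy sees the belief error $U-B$ only after averaging over the next observation and memory state. A large memory has many more parameters than there are equations $p_x=q_x$, so one might expect that it can make its errors cancel. The next lemma rules this out.

Let $\varphi(\varepsilon)=\varepsilon\log(en/\varepsilon)$ on $[0,1]$, and let $\varphi(\varepsilon)=\varphi(1)$ for $\varepsilon>1$. This function is nondecreasing, with $\varphi(0)=0$.

**Lemma 3** (No cancellation)**.** *Every memory satisfies*
$$\mathcal I\le\mathbb E\big[\mathbb H(q_X)-\mathbb H(p_X)\big]\le\varphi\big(\tfrac12\,\mathbb E\|p_X-q_X\|_1\big).$$

*Proof.* Draw $\tilde S\sim b_Z$, conditionally independent of everything else given $Z$. Then $(\tilde S,Z)$ has the same law as $(S,Z)$, and the law of $\tilde S$ given $X$ is $q_X$. Since $O$ is a function of $Z$,
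$$\mathbb H(S\mid Z)=\mathbb H(\tilde S\mid X,Z)\le\mathbb H(\tilde S\mid X,O)=\mathbb H(\tilde S\mid X)+\mathbb H(O\mid X,\tilde S)-\mathbb H(O\mid X).$$
By (1),
$$\mathbb H(S\mid X,Z)=\mathbb H(S\mid X,O)=\mathbb H(S\mid X)+\mathbb H(O\mid S)-\mathbb H(O\mid X).$$
Also $\mathbb H(O\mid X,\tilde S)\le\mathbb H(O\mid\tilde S)=\mathbb H(O\mid S)$. Subtracting the two displays proves the first inequality.

For the second, couple $S'\sim p_X$ and $S''\sim q_X$ maximally given $X$. They differ with probability $\varepsilon=\frac12\mathbb E\|p_X-q_X\|_1$. Fano's inequality gives
$$\mathbb H(S''\mid X)-\mathbb H(S'\mid X)\le\mathbb H(S''\mid S')\le\varepsilon\log(e/\varepsilon)+\varepsilon\log n.\qquad\square$$

It remains to recover $p_x-q_x$ from the numbers in (4). Let $\mathcal Y\subseteq\mathbb R^{\mathcal S}$ be the span of the differences $e_s-e_{s'}$ of unit vectors, over states $s,s'$ that can emit a common observation. Define the *observability* of the predictions by
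$$\sigma=\inf\Big\{\sum_j\gamma_j|\langle y,w_j\rangle|\ :\ y\in\mathcal Y,\ \|y\|_1=1\Big\}.$$
This number depends on neither the memory nor the behavior policy.

**Theorem 4** (Certificate)**.** *Suppose $\sigma>0$. For every memory and every behavior policy,*
$$\mathcal I\le\varphi(2\Lambda/\sigma),$$
*and $\Lambda=0$ if and only if the memory resolves partial observability. If $\pi=\rho$, then conversely $\Lambda\le3kH^2\sqrt{\mathcal I}$.*

*Proof.* Both $U$ and $B$ are supported on states that can emit $O$. Hence $U-B\in\mathcal Y$, and so $p_x-q_x\in\mathcal Y$. By (4) and Lemma 2,
$$\sigma\,\mathbb E\|p_X-q_X\|_1\le\sum_j\gamma_j\,\mathbb E|\delta_j(X)|\le4\Lambda.\tag5$$
Lemma 3 now gives the first claim.

If $\Lambda=0$, then $N=0$ by Lemma 1. If the memory resolves partial observability, then the process after any history is the effective MDP, so $Q_{\rm MC}=Q_{\rm TD}$.

Now let $\pi=\rho$, and use the $L^2$ norm with weights $d(z)\rho(a)$. Jensen's inequality and $\sum_x\nu(x)K(\cdot\mid x)=d$ give $\|\mathsf K\|\le\beta^{-1/2}$. By Lemma 2, the bound $\gamma_j\le\beta$, and Pinsker's inequality,
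$$(1-\sqrt\beta)\,\|\Delta_j\|\le\gamma_j\|\delta_j\|\le\sqrt{\mathbb E\,\delta_j(X)^2}\le H\sqrt{2\mathcal I}.$$
Since $1-\sqrt\beta\ge1/(2H)$, summing over $j$ finishes the proof. □

On-policy, the discrepancy is therefore polynomially equivalent to the information loss, with constants that do not involve the size of the memory. The discrepancy can be estimated without ever seeing a hidden state.

> **Example 1** (Successor representation). Take the features $\mathbf 1_{\{\omega=\cdot\}}$ with one discount $\gamma$. Suppose $\|u^\top T_\rho\Phi\|_1\ge\alpha\|u\|_1$ for all $u$ with zero sum. For $y\in\mathcal Y$, the vector $u^\top=y^\top(\mathrm{Id}-\gamma T_\rho)^{-1}$ has zero sum and satisfies $\|u\|_1\ge\|y\|_1/2$. Hence $\sigma\ge\alpha\gamma^2/2$.

> **Example 2** (Parity Check). The agent sees two bits in turn, and the future depends only on their XOR. Index the states at the second step by the two bits. Then $(e_{00}-e_{10})+(e_{01}-e_{11})$ lies in $\mathcal Y$ and is orthogonal to every $w_j$, so $\sigma=0$. Section 5 covers such environments.

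**How many predictions are needed.** The next two theorems are proved in Appendix A.2.

**Theorem 5** (Threshold, I)**.** *Fix an open-loop $\rho$ and $k=n-1$ predictions of either of the following kinds:*

*(i) a single nonconstant feature with $n-1$ distinct discounts;*

*(ii) features such that $1,f_1,\dots,f_{n-1}$ are linearly independent, with any discounts.*

*Then $\sigma>0$ in almost every POMDP.*

Part (i) applies even with two observations, and the feature may be the reward. Part (ii) shows that one constant discount is generically enough. This is consistent with the experiments of Koepernik et al. (2025), whose deep agent gained nothing from observation-dependent discounts.

**Theorem 6** (Threshold, II)**.** *Let $n\ge3$ and $\beta\in(0,1)$, and let $\pi=\rho$ be uniform on two actions. There exist $c>0$ and a nonempty open set of $n$-state POMDPs with the following property. For every POMDP in the set and every list of predictions with $\sigma=0$, in particular every list with $k\le n-2$, some memory has*
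$$\Lambda=0,\qquad\mathcal I\ge c,\qquad\mathrm{Reg}(\mu)\ge c.$$
*There are also finite memories with the same two lower bounds and arbitrarily small $\Lambda$.*

On this open set, $\sigma>0$ is thus both necessary and sufficient for a certificate. Small perturbations of the environment do not remove the failure, because the memory can retune its probabilities of forgetting.

## 4 Memory Learning with Certified Discrepancies

**Downstream tasks.** Koepernik et al. (2025) propose learning a memory without rewards and then reusing it for arbitrary tasks. We justify this as follows. For a history-dependent policy $\pi'$, let $\hat\nu^{\pi'}$ be the law of $x_\tau$ when $\pi'$ is run in the effective MDP. Put
$$\kappa=\sup_{\pi'}\sum_x\frac{\hat\nu^{\pi'}(x)^2}{\nu(x)}.$$
This coverage coefficient is determined by the effective MDP and $\pi$. It does not involve hidden states.

**Theorem 7** (Control)**.** *Consider an agent that, given a task, follows an optimal stationary policy of the effective MDP. Compare it with the best history-dependent policy in the POMDP.*

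*(i) On every task, the agent loses at most $H\sqrt{2\kappa\mathcal I}$.*

*(ii) If the memory is finite, then for every $\eta>0$ there is one behavior policy for which the agent loses at most $H\sqrt{2\mathcal I}+\eta$ on every task.*

*Consequently, if $\sigma>0$, every finite memory satisfies*
$$\mathrm{Reg}(\mu)\le H\sqrt{2\,\varphi\big(2\sup\nolimits_\pi\Lambda/\sigma\big)}.$$

The proof is in Appendix A.3. The last bound has no coverage coefficient and no dependence on $|\mathcal M|$. In every POMDP, finite memories can make $\sup_\pi\Lambda$ arbitrarily small (Appendix A.1).

**Growing a memory.** By Lemma 2, each $\delta_j$ can be computed from the value estimates and the observed transitions. Its sign tells the agent what to remember next.

**Theorem 8** (Greedy growth)**.** *Let $\pi=\rho$, $0<\sigma<\infty$ and $\varepsilon\in(0,1]$. Start from any memory. While some $j$ has $\mathbb E|\delta_j(X)|>2\sigma\varepsilon/k$, replace $m_t$ by $(m_t,\mathbf 1\{\delta_j(x_t)>0\})$ and recompute. This procedure stops after adding at most $2\big(kH/(\sigma\varepsilon)\big)^2\log n$ bits, and the final memory has $\mathcal I\le\varphi(\varepsilon)$.*

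*Proof.* Adding a bit does not change the law of the existing variables. Let $G=\mathbf 1\{\delta_j(X)>0\}$ and $B^+=\mathbb P(S=\cdot\mid Z,G)$. Since $\delta_j(X)$ has mean zero,
$$\tfrac12\,\mathbb E|\delta_j(X)|=\mathbb E\big[G\,(w_j(S)-\langle B,w_j\rangle)\big]=\mathbb E\big[G\,\langle B^+-B,w_j\rangle\big]\le H\sqrt{2I(S;G\mid Z)}.$$
Each bit therefore raises $I(S;Z)$ by at least $\frac12\big(\sigma\varepsilon/(kH)\big)^2$, and $I(S;Z)$ never exceeds $\log n$. At termination, apply the first inequality of (5) and Lemma 3. □

## 5 Certificates in Every Partially Observable Domain

We now allow closed-loop targets $\rho(a\mid\omega)$, which includes on-policy evaluation of a memoryless policy. We also allow two richer kinds of prediction:

- The discount may be a function $\gamma\colon\Omega\to(0,\beta]$, as in Koepernik et al. (2025). Step $t$ then has weight $\gamma(\omega_0)\cdots\gamma(\omega_{t-1})$.
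- The feature at step $t$ may depend on the window $(\omega_t,a_t,\dots,\omega_{t+n-1})$. TD treats its sampled value as an immediate reward, so $f$ in (2) becomes its conditional mean under $\rho$ given $(z,a)$.

Neither kind depends on the memory.

**Theorem 9** (General certificate)**.** *Let $|\Omega|\ge2$, fix any target $\rho(a\mid\omega)>0$, and let $k=(n-1)|\Omega|$. Consider either*

*(i) almost every POMDP, with $f_j\equiv1$ and almost every choice of $k$ discount functions; or*

*(ii) every POMDP, with any constant discount and almost every choice of $k$ window features.*

*Then there is $C<\infty$ such that the following holds for every memory and behavior policy. We have $\Lambda=0$ if and only if the memory resolves partial observability, and both parts of Theorem 7 hold with $C\Lambda$ in place of $\mathcal I$.*

See Appendix A.4. The additional predictions reveal the belief error separately for each next observation. Lemma 3 is what makes them unnecessary in the generic open-loop case.

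## 6 Related Work

**Value Discrepancies.** The closest works are those of Allen et al. (2024) and Koepernik et al. (2025), from which we take the discrepancy, the effective MDP and Parity Check. The former shows that if one policy has nonzero λ-discrepancy, then almost every policy does. The latter gives the exact characterization described in Section 1. Neither bounds the quality of an optimized memory in terms of a fixed list of predictions.

**Sufficient Memories.** Approximate information states (Subramanian et al., 2022) and self-predictive representations (Ni et al., 2024) obtain guarantees from errors conditional on the full history. Yamin et al. (2026) decode dynamics from a memory that is value-sufficient. In contrast, both of our estimates condition only on the memory-augmented observation and action. Kara & Yüksel (2022) and Golowich et al. (2023) analyze window memories through filter stability. The condition in Example 1 is of the type introduced by Even-Dar et al. (2007). The space of tests in Appendix A comes from predictive state representations (Littman et al., 2001).

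**Information-Theoretic Tools.** Lemma 3 is a stable use of a classical fact: a distribution with no three-way interaction maximizes entropy given its pairwise marginals (Good, 1963). It is related to results showing that Bayesian agents with conditionally independent signals cannot reach a false consensus (Kong & Schoenebeck, 2023; see also Frongillo et al., 2023). Kong and Schoenebeck assume that a quantity like $I(S;X\mid Z)$ is small, whereas we derive this from agreement on average. Lemma 1 follows the information accounting of Boyen & Koller (1998) and Sharan et al. (2018). The potential argument of Theorem 8 is familiar from agreement protocols (Aaronson, 2005). Fixed points of policy-dependent effective MDPs appear in Perkins & Pendrith (2002).

## 7 Conclusion

In almost every POMDP, $|\mathcal S|-1$ fixed predictions force any memory with small discrepancy to approximate the Bayes filter. No smaller number of constant-discount, open-loop predictions has this property.

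Our results concern exact TD(0) and MC values, and require the value functions to see the current observation. The behavior policy may depend on the memory, but the target policy may not. The constants $1/\sigma$ and $C$ can be large when states are hard to distinguish. Intermediate values of $\lambda$ and memory-dependent targets remain open.

## Appendix A. Proof Details

### A.1 Setup

**Truncation.** Suppose that $m_t$ determines $t$ and that every $\delta_j$ vanishes. Modify the memory so that it enters a new absorbing state after time $L$. The beliefs up to time $L$ are unchanged, so $\delta_j(z,a)=0$ for every $z$ that occurs before time $L$.

We always have $|\Delta_j|\le2H$. Iterating Lemma 2 therefore gives $|\Delta_j|\le2H\beta^{L-t}$ at times $t\le L$. Hence the truncated memory has
$$\Lambda\le2kH(L+2)\beta^L.\tag6$$
This applies, for every $\pi$, to the memory that stores all past observations and actions, since there $Z$ determines $X$ and $U=B$. Its truncations are finite.

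**Tests.** A *test* of length $l\ge0$ is a function $s\mapsto\mathbb P(\omega_{1:l}\mid s_0=s,a_{0:l-1})$, with the actions held fixed. Let $\mathcal W_l$ be the span of the tests of length at most $l$. Then $\mathcal W_0=\mathbb R\mathbf 1$ and
$$\mathcal W_{l+1}=\mathcal W_l+\sum_{a,\omega}T_a\,\mathrm{diag}\big(\Phi(\omega\mid\cdot)\big)\,\mathcal W_l.$$
This chain is constant once two consecutive terms agree, so $\mathcal W:=\mathcal W_{n-1}$ contains every test. Define
$$\|y\|_*=\max\{|\langle y,g\rangle|:g\in\mathcal W,\ 0\le g\le1\},\qquad\mathcal L=\mathbb E\|U-B\|_*^2.$$
If $y$ has zero sum, then $\|y\|_*\le\frac12\|y\|_1$. Pinsker's inequality thus gives $2\mathcal L\le\mathcal I$.

### A.2 Proof of Theorems 5 and 6

*Proof of Theorem 5.* Since $\mathcal Y\subseteq\mathbf 1^\perp$, it suffices that $\det[\mathbf 1,w_1,\dots,w_{n-1}]\ne0$. This determinant is a rational function of $(T,\Phi)$ with no poles on the parameter polytope. It is therefore nonzero almost everywhere if it is nonzero at one point.

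(i) Let $\xi_1,\dots,\xi_{n-1}$ be an orthonormal basis of $\mathbf 1^\perp$. Choose distinct positive $\lambda_l$ small enough that $\frac1n\mathbf 1\mathbf 1^\top+\sum_l\lambda_l\xi_l\xi_l^\top$ is stochastic, and use this matrix for every action. By mixing two observations on which $f$ differs, choose $\Phi$ so that $\Phi f$ is a constant plus $\epsilon\sum_l\xi_l$, for some $\epsilon>0$. Modulo constants,
$$w_j=\epsilon\sum_l\frac{\lambda_l}{\gamma_j^{-1}-\lambda_l}\,\xi_l.$$
The coefficients form a Cauchy matrix with rescaled columns, which is invertible.

(ii) Let every $T_a$ be the identity. Choose $n$ observations on which $1,f_1,\dots,f_{n-1}$ remain independent, and let each state emit a different one of them. Then $w_j=\frac{\gamma_j}{1-\gamma_j}\Phi f_j$, and the determinant is nonzero. □

*Proof of Theorem 6.* We construct a memory whose averaged belief errors all point in a direction that the predictions cannot see.

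**The environment.** In the base POMDP $\mathcal P_0$, the state is uniformly distributed and never changes. The actions are $\pm1$. An observation is either a *ranking*, meaning a bijection $r\colon\mathcal S\to\{1,\dots,n\}$, or a two-element set $o\subset\mathcal S$:
$$\Phi(r\mid s)=\frac{r(s)}{(n+1)!},\qquad\Phi(o\mid s)=\frac{\mathbf 1\{s\in o\}}{2(n-1)}.$$
Each kind of observation has total probability $1/2$.

Near $\mathcal P_0$, every state can emit every ranking. So $\mathcal Y=\mathbf 1^\perp$, and $k\le n-2$ forces $\sigma=0$. Whenever $\sigma=0$, there is a vector $y\perp\mathbf 1,w_1,\dots,w_k$ with $\|y\|_1=1$.

**Decomposing $y$.** Name the states $1,\dots,n$ so that $y(1)\le\dots\le y(n)$. Put $r(i)=i$, $\bar r(i)=n+1-i$ and $o_i=\{i,i+1\}$. Then
$$y=\sum_{i=1}^{n-1}Y_i\,(e_{i+1}-e_i),\qquad Y_i=\sum_{l>i}y(l).$$
The sequence $Y_0,\dots,Y_n$ is concave, vanishes at both ends, and has maximum $1/2$. Hence $1/(2n)\le Y_i\le1/2$ for $0<i<n$.

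Fix actions $a,\bar a$. Let $P_i$ be the probability of the history $(\omega_0,a_0,\omega_1)=(r,a,o_i)$, and let $u_i$ be the resulting posterior of the state at time 1. Define $\bar P_i$ and $\bar u_i$ in the same way for $(\bar r,\bar a,o_i)$. Put
$$g_i=\frac{P_i\bar P_i}{P_i+\bar P_i}\,(u_i-\bar u_i).$$
In $\mathcal P_0$, both posteriors are supported on $o_i$, and $u_i(i+1)>\frac12>\bar u_i(i+1)$. So $g_i$ is a positive multiple of $e_{i+1}-e_i$.

The $g_i$ depend continuously on the POMDP, and there are finitely many choices of $r,a,\bar a$. Hence, on some neighborhood of $\mathcal P_0$, the $g_i$ form a basis of $\mathbf 1^\perp$ in which the coordinates of $y$ lie between two positive constants. Neither the neighborhood nor the constants depend on $y$. After rescaling, we obtain a uniform $c_0>0$ and numbers
$$\theta_i^{a\bar a}\in[c_0,\tfrac12]\qquad\text{with}\qquad\sum_i\theta_i^{a\bar a}g_i\in\mathbb Ry.\tag7$$

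**The memory.** The memory stores all observations and actions, except that at time 1 it may permanently overwrite $(\omega_0,a_0)$:

- After $(r,a,o_i)$, for each $\bar a$, it writes the symbol $*_{a\bar a}$ with probability $\theta_i^{a\bar a}$.
- After $(\bar r,\bar a,o_i)$, for each $a$, it writes the symbol $*_{a\bar a}$ with probability $\theta_i^{a\bar a}$.

In both cases the two probabilities sum to at most one.

**The discrepancy vanishes.** At the time-1 state $(*_{a\bar a},o_i)$, the belief is $b=(P_iu_i+\bar P_i\bar u_i)/(P_i+\bar P_i)$. Therefore
$$P_i(u_i-b)=g_i,\qquad\bar P_i(\bar u_i-b)=-g_i.$$
At every other augmented state, $Z$ determines $X$, and so $U=B$. It follows that
$$\nu(x)(p_x-q_x)=(1-\beta)\beta\sum_{\bar a}\sum_i\theta_i^{a\bar a}g_i\qquad\text{for }x=(r,a).$$
For $x=(\bar r,\bar a)$, the same formula holds with a minus sign and a sum over $a$. For all other $x$, we have $p_x=q_x$. By (7) and (4), every $\delta_j$ vanishes. Lemma 2 gives $\Delta_j=\gamma_j\mathsf K\Delta_j$, so $\Lambda=0$.

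**Information is lost.** The event $\{X=(r,a),\ Z=(*_{a\bar a},o_1)\}$ has probability bounded below, and on this event $\|U-B\|_1$ is bounded below. Both bounds are uniform near $\mathcal P_0$. Pinsker's inequality then gives a uniform lower bound on $\mathcal I$.

**Value is lost.** Consider the task
$$R(\omega,a,\omega')=\tfrac12+\tfrac a2\big(\mathbf 1\{\omega'=\{2,3\}\}-\mathbf 1\{\omega'=\{1,3\}\}\big).$$
First run the memory just constructed in $\mathcal P_0$. Actions do not affect observations there, so the myopic history-dependent policy is optimal, and regret is a sum of nonnegative per-step terms. Under posterior $u$, action $a$ has mean reward
$$\frac12+\frac{a\,\big(u(2)-u(1)\big)}{4(n-1)}.$$
Thus $+1$ is strictly better after observing $r,o_1$, and $-1$ is strictly better after observing $\bar r,o_1$.

Take any policy that sees only $z_t$. At time 0 it plays some $a$ after $r$ with probability at least $1/2$, and some $\bar a$ after $\bar r$ with probability at least $1/2$. It therefore reaches $(*_{a\bar a},o_1)$ from each of the two histories with probability bounded below. It acts identically in both cases, so in one of them it errs with probability at least $1/2$. Its regret in $\mathcal P_0$ is therefore at least $2c$, where $c>0$ depends only on $n,\beta,c_0$.

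By coupling trajectories, $J_R$ is continuous in $(T,\Phi)$, uniformly over tasks and randomized history-dependent policies. Shrink the neighborhood until every such value changes by at most $c/2$. Then $\mathrm{Reg}(\mu)\ge c$ throughout. Decrease $c$ if necessary so that $\mathcal I\ge c$ as well.

Both lower bounds use only the behavior of the memory at times 0 and 1. They therefore survive truncation, and (6) gives the claim about finite memories. □

### A.3 Proof of Theorem 7

We prove the theorem with $2\mathcal L$ in place of $\mathcal I$, which is stronger. Put $\ell(x)=\mathbb E[\|U-B\|_*\mid X=x]\in[0,1]$, and let $\hat J_R$ denote values in the effective MDP.

**Lemma 10** (Resampling)**.** *For every history-dependent policy $\pi'$, and every reward $R(h_{t+1})\in[0,1]$ paid at step $t$,*
$$|J_R(\pi')-\hat J_R(\pi')|\le H\sum_x\hat\nu^{\pi'}(x)\,\ell(x).$$

*Proof.* Let process $i$ be the POMDP run with $\pi'$, except that at each time $t<i$, once $z_t$ is formed, the hidden state is redrawn from $b_{z_t}$. Process 0 is the POMDP. In process $i$, the history $h_i$ has its effective-MDP law. So the value of process $i$ tends to $\hat J_R(\pi')$ as $i\to\infty$.

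Processes $i$ and $i+1$ give $h_i$ the same law. Given $h_i$, the hidden state has law $U(x_i,\omega_i)$ in the former and $b_{z_i}$ in the latter. From then on, both follow the true dynamics.

Let $g(s)\in[0,1]$ be the normalized value of this continuation from state $s$. It is a convergent combination of tests, with coefficients supplied by the policy, memory and reward. Hence $g\in\mathcal W$. The values of the two processes therefore differ by at most
$$\beta^i\,\hat{\mathbb E}^{\pi'}\|U(x_i,\omega_i)-b_{z_i}\|_*=\beta^i\,\hat{\mathbb E}^{\pi'}\ell(x_i),$$
where $\hat{\mathbb E}^{\pi'}$ is expectation in the effective MDP. Sum over $i$. □

*Proof of Theorem 7.* The agent loses at most $2\sup_{\pi'}|J_R(\pi')-\hat J_R(\pi')|$.

(i) By the Cauchy–Schwarz and Jensen inequalities, $\sum_x\hat\nu^{\pi'}(x)\ell(x)\le\sqrt{\kappa\mathcal L}$. So the loss is at most $2H\sqrt{\kappa\mathcal L}$.

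(ii) We find a behavior policy that seeks out the errors of its own effective MDP. For $\epsilon\in(0,1)$, let $\Pi_\epsilon$ be the compact convex set of policies with $\pi(a\mid z)\ge\epsilon/|\mathcal A|$. The finite set $\mathcal Z$ and the supports of the beliefs $b_z$ are the same for all these policies. Hence $K=K^\pi$ and $\ell=\ell^\pi$ are continuous on $\Pi_\epsilon$.

Consider the MDP with transitions $K^\pi$, reward $\ell^\pi(z,a)$ and discount $\beta$, with action distributions restricted as in $\Pi_\epsilon$. Its optimal action values $Q^*_\pi$ are continuous in $\pi$. Let $\Gamma(\pi)$ be the set of policies in $\Pi_\epsilon$ that maximize the mean of $Q^*_\pi(z,\cdot)$ at every $z$. The map $\Gamma$ has nonempty convex values and a closed graph. By Kakutani's (1941) theorem, such a map on a compact convex set has a fixed point $\pi\in\Gamma(\pi)$.

For this $\pi$ we have $\hat\nu^\pi=\nu$. Indeed, $d$ solves the flow equation
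$$d(z')=(1-\beta)K(z'\mid\bot)+\beta\sum_{z,a}d(z)\pi(a\mid z)K(z'\mid z,a),$$
whose unique solution is the occupancy of $\pi$ in the effective MDP.

Mixing an unrestricted optimal stationary policy with the uniform policy, with weight $\epsilon$, gives a member of $\Pi_\epsilon$ and changes its normalized value by at most $H\epsilon$. Since $\pi$ is optimal in $\Pi_\epsilon$, every $\pi'$ satisfies
$$\sum_x\hat\nu^{\pi'}(x)\ell(x)\le\sum_x\nu(x)\ell(x)+H\epsilon\le\sqrt{\mathcal L}+H\epsilon.$$
By Lemma 10, the loss is at most $2H\sqrt{\mathcal L}+2H^2\epsilon$. Choose $\epsilon\le\eta/(2H^2)$.

The final claim follows from (ii) and Theorem 4 by letting $\eta\to0$. □

### A.4 Proof of Theorem 9

The proof of Lemma 2 applies to the richer predictions, with each discount evaluated at the current observation. It gives
$$\sum_j\big(\min_\omega\gamma_j(\omega)\big)\,\mathbb E|\delta_j(X)|\le4\Lambda.\tag8$$
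Let $\mathcal G$ be the space of functions $g(s,\omega)$ with $g(\cdot,\omega)\in\mathcal W$ for every $\omega$. Call the predictions *spanning* if every $g\in\mathcal G$ is a linear combination of the $v_j$ plus a function of $\omega$ alone.

**Spanning predictions give a certificate.** The linear functional
$$g\mapsto\mathbb E[\langle U-B,g(\cdot,O)\rangle\mid X=x]$$
annihilates functions of $\omega$ and sends $v_j$ to $\delta_j(x)$. On $\{g\in\mathcal G:\|g\|_\infty\le1\}$ it is therefore bounded by $C_1\sum_j|\delta_j(x)|$, where $C_1$ depends only on $\mathcal W$ and the $v_j$.

Let $\mathsf P$ be the orthogonal projection onto $\mathcal W$. Apply this bound to $g(\cdot,\omega)=\mathsf PU(x,\omega)$, taken to be zero if $\omega$ is impossible given $x$. Since $\mathbb E[U-B\mid Z]=0$, we have $\mathbb E\langle U-B,\mathsf PB\rangle=0$. Hence
$$\mathbb E\|\mathsf P(U-B)\|_2^2=\mathbb E\langle U-B,\mathsf PU\rangle\le C_1\sum_j\mathbb E|\delta_j(X)|.$$
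Together with $\|y\|_*\le\sqrt n\,\|\mathsf Py\|_2$ and (8), this gives $2\mathcal L\le C\Lambda$, with $C$ independent of the memory and of $\pi$. The control bounds follow from Appendix A.3.

If $\Lambda=0$, then $\ell\equiv0$. Lemma 10, applied to indicators of histories, shows that the augmented process is the effective MDP under every policy. So the memory resolves partial observability. The converse holds as in Theorem 4.

It remains to verify spanning in the two cases.

**Case (i).** The quotient of $\mathbb R^{\mathcal S\times\Omega}$ by the functions of $\omega$ has dimension $k$. The determinant of $v_1,\dots,v_k$ in this quotient is a rational function of $(T,\Phi,\gamma_1,\dots,\gamma_k)$ with no poles on the parameter set. It suffices to find one point where it is nonzero.

Let every $T_a$ be the identity, and let the rows $\Phi_s=\Phi(\cdot\mid s)$ be distinct. For $f\equiv1$ and a discount function $\gamma$,
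$$v(s,\omega)=1+\frac{\gamma(\omega)}{1-\langle\Phi_s,\gamma\rangle}.$$
Suppose that vectors $y_s\in\mathbb R^\Omega$ with $\sum_sy_s=0$ annihilate all these functions. Then
$$\sum_s\frac{\langle y_s,\gamma\rangle}{1-\langle\Phi_s,\gamma\rangle}=0$$
on an open set of $\gamma$, and hence identically. The hyperplanes $\langle\Phi_s,\gamma\rangle=1$ are distinct, so each numerator must vanish on its own hyperplane. That hyperplane misses the origin, and so $y_s=0$. The functions $v$ therefore span the quotient, and some $k$ of them form a basis.

**Case (ii).** For a window feature $f$, let $\bar f(s,\omega)$ be its mean under $\rho$, started from $(s,\omega)$. If $f$ is the indicator of an initial segment of the window, then $\bar f$ is a positive multiple of a test times the indicator of one observation. Every test of length at most $n-1$ arises in this way, with every observation. So $f\mapsto\bar f$ maps onto $\mathcal G$.

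The one-step operator
$$(\mathsf Tg)(s,\omega)=\sum_{a,s',\omega'}\rho(a\mid\omega)\,T(s'\mid s,a)\,\Phi(\omega'\mid s')\,g(s',\omega')$$
preserves $\mathcal G$, and $v=(\mathrm{Id}-\gamma\mathsf T)^{-1}\bar f$. Hence $f\mapsto v$ is also a linear map onto $\mathcal G$. The quotient of $\mathcal G$ by the functions of $\omega$ has dimension at most $k$, so almost every choice of $k$ features is spanning. □
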